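# Block-sparse compressed sensing beyond the convex threshold: uniform polynomial-time recovery from Gaussian measurements with fixed block size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex methods for block-sparse recovery appear to need fewer measurements than mixed $\ell_2/\ell_1$-norm optimization. We prove that an efficient decoder can realize such a gain for all signals at once. The matrix is Gaussian of size $M\times N$, the block size $d$ is fixed, and $M/N\to\alpha\in(0,1)$. For every $d\ge2$ and every $\alpha$, a polynomial-time re-weighted algorithm stably recovers all block-sparse signals strictly beyond the exact threshold of $\ell_2/\ell_1$ optimization. For $d\ge3$ and $\alpha$ close enough to one, it works at every sparsity rate below the information-theoretic limit $2Kd=M$, where $K$ is the number of nonzero blocks. For $d\le2$, a lower bound against low-degree polynomials gives evidence that this limit cannot be reached efficiently and stably. The algorithm matches that bound as $\alpha\to1$. The constants in the running time are very large.

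**Keywords:** block-sparse compressed sensing; non-convex recovery; strong threshold; re-weighted algorithm; low-degree lower bound

## 1. Introduction

In compressed sensing, a sparse signal $x\in\mathbb R^N$ is reconstructed from $M<N$ measurements
$$y=\Phi x+e. \tag{1}$$
A $K$-block-sparse signal consists of $n$ blocks $x_i\in\mathbb R^d$, of which at most $K$ are nonzero. If one matrix is to serve for all such signals, then $2Kd\le M$ is necessary. For a generic matrix and $e=0$, exhaustive search attains this limit. The standard efficient decoder [2,3] is the case $p=1$ of
$$\min_z\ \sum_{i=1}^n\|z_i\|_2^p\quad\text{s.t.}\quad \Phi z=y. \tag{2}$$
Let $K_1(\Phi)$ be the largest $K$ for which this convex program recovers every $K$-block-sparse signal without noise. For Gaussian matrices, $K_1/n$ is called the strong threshold, and bounds on it are given in [4–6]. As $M/N\to1$, it tends to $0.239\ldots$ for $d=1$ [7]. It approaches the optimal value $1/2$ only if also $d\to\infty$ [3].

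Yin, Li and Fang [1] proposed (2) with $0<p<1$, together with a re-weighted algorithm. Their theorems, like the strong thresholds in [8], concern the global minimizer. Their algorithm is supported by experiments on random signals. Rigorous gains for efficient methods are known when the signal is independent of the matrix [9,10]. This leaves open the question behind [1]: for a given short block size, can an efficient decoder recover *every* signal at a sparsity where the convex program fails?

We answer it for Gaussian matrices, with $d$ fixed and $M/N\to\alpha\in(0,1)$.

* For every $d\ge2$ and every $\alpha$, a polynomial-time decoder stably recovers all signals with $K\le K_1(\Phi)+\gamma n$, where $\gamma=\gamma(\alpha,d)>0$ (Theorem 1).
* For $d\ge3$ and $\alpha$ in an interval $(\alpha_d,1)$, it works at every fixed rate $Kd/M<1/2$. For $d=1,2$, it reaches every rate below a constant $\beta_d$ as $\alpha\to1$, where $\beta_1>0.26$ and $\beta_2>0.42$ (Theorem 2 and Proposition 2).
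* For $d=1,2$ we have $\beta_d<1/2$. For every $\alpha$, stable recovery at a fixed rate above $\beta_d$ would solve a testing problem that is hard for polynomials of degree $o(n)$ (Theorem 3).

The closest earlier algorithm known to us is that of Das et al. [11] for regression with batches of samples. It corresponds to $\alpha$ near one and needs sufficiently large batches. Our search uses the energy increment of Frieze and Kannan [12], which has also been applied to list decoding [13]. The matrix weights come from re-weighted rank minimization [14]. The lower bound combines moment matching, as in [15,16], with the low-degree calculation of [17].

Our decoder is not the algorithm of [1], and it is not practical. We do not compute $\gamma$. For $d=1$ we prove a gain only when $\alpha$ is near one.

Section 2 collects the properties of Gaussian matrices that we need. Section 3 contains the recovery theorems and the algorithm. Section 4 treats the critical block size, and Section 5 concludes.

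## 2. Block-sparse compressed sensing and Gaussian matrices

Throughout, $N=nd$, $M/N\to\alpha\in(0,1)$, and $\Phi=G/\sqrt M$, where $G$ has independent standard normal entries. "Whp" means with probability tending to one as $n\to\infty$. Constants are positive and independent of $n$.

We write $|x_i|$ for the Euclidean norm of a block and $\operatorname{av}f_i=n^{-1}\sum_if_i$. On $\mathbb R^N$ and $\mathbb R^M$ we use the normalized inner product $\langle u,v\rangle=u^Tv/n$ and its norm $\|\cdot\|$. The vector $z_{[K]}$ keeps the $K$ largest blocks of $z$. If $x$ is $K$-block-sparse, then $\|z_{[K]}-x\|\le2\|z-x\|$.

A decoder is *stable at level $K$* for $\Phi$ if, given $y$ and a bound $\varepsilon>0$ on $\|e\|$, it returns $\hat x$ with $\|\hat x-x\|\le C\varepsilon$ for every $K$-block-sparse $x$. Both $x$ and $e$ may depend on $\Phi$.

We use four known facts.

**(F1)** There is $\Lambda=\Lambda(\alpha)$ such that, with probability at least $1-e^{-cn}$, all $M$ singular values of $\Phi$ lie in $[1/\Lambda,\Lambda]$. In that case $\operatorname{dist}(u,\ker\Phi)\le\Lambda\|\Phi u\|$.

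**(F2)** (Gordon [18].) Let $\mathcal T$ be a subset of the Euclidean unit sphere, and let $w(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}g^Tu$ for a standard Gaussian vector $g$. Then $\inf_{\mathcal T}\|Gu\|_2\ge\sqrt{M-1}-w(\mathcal T)-t$ with probability at least $1-e^{-t^2/2}$.

**(F3)** (See [19].) If a set of matrices has Gaussian measure at least $1/2$, then $G$ is at Frobenius distance at least $t$ from it with probability at most $e^{-t^2/2}$. The same bound holds for each one-sided deviation of a 1-Lipschitz function of $G$ from its mean.

**(F4)** Put
$$F_S(u)=\frac1n\Big(\sum_{i\in S}|u_i|-\sum_{i\notin S}|u_i|\Big).$$
Then $K_1(\Phi)\ge k$ if and only if $F_S(u)<0$ for all nonzero $u\in\ker\Phi$ and all $|S|\le k$ [3]. Moreover, $K_1(\Phi)\ge cn$ whp [2].

The kernel vector supported on the first $M+1$ coordinates has a uniform direction. Let $b_d<1/2$ be the upper fraction of the $\chi_d$ distribution that carries half of its mean. By (F4) and the law of large numbers, for every $s>0$,
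$$K_1(\Phi)\le(\alpha b_d+s)n\quad\text{with probability at least }1-e^{-cn}. \tag{3}$$

**Lemma 1.** *For $\beta<\alpha$ there is $\kappa>0$ with the following property. For any fixed $a\in\mathbb R^N$, whp $\|\Phi u\|\ge\kappa\|u\|$ for every $u$ that is a multiple of $a$ plus a $\beta n$-block-sparse vector.*

*Proof.* These vectors lie in at most $2^n$ subspaces of dimension at most $\beta N+1$. The unit sphere of each has a $\kappa$-net of size at most $(3/\kappa)^{\beta N+1}$. For each net point, $\mathbb P(\|\Phi u\|\le(1+\Lambda)\kappa)\le(C\kappa)^M$. For small $\kappa$, a union bound and (F1) give the claim. ∎

A *$\delta$-weight* is a symmetric block-diagonal matrix $W$ with $d\times d$ blocks and spectrum in $[\delta,1/\delta]$. Put $\lambda(W)=M/\operatorname{tr}W^{-1}$. In the next lemma the weight may depend on $\Phi$.

**Lemma 2.** *For $\delta,\theta\in(0,1)$ there is a constant $r$ such that whp, for every $\delta$-weight $W$, the form $\langle u,Wu\rangle$ on $\ker\Phi$ has fewer than $r$ eigenvalues below $(1-\theta)\lambda(W)$.*

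*Proof.* Fix $W$, and let $\mathcal T$ be the set of Euclidean unit vectors with $u^TWu\le(1-\theta/2)\lambda(W)$. Since $g^Tu\le\|W^{-1/2}g\|_2\|W^{1/2}u\|_2$, we have $w(\mathcal T)\le\sqrt{(1-\theta/2)M}$. By (F2), the matrices $G_0$ with $\inf_{\mathcal T}\|G_0u\|_2\ge\theta\sqrt M/8$ have measure at least $1/2$.

If $\mathcal T\cap\ker G$ contains $r$ orthonormal vectors, then $\|G-G_0\|_F^2\ge r\theta^2M/64$ for every such $G_0$. By (F3), this has probability at most $e^{-r\theta^2M/128}$.

Choose a finite set $\mathcal W$ of blocks that approximates every admissible block within a factor $1+\theta/5$ in the semidefinite order. If the lemma fails for some weight, then the event just bounded occurs for its approximation in $\mathcal W^n$. For large $r$, a union bound over $\mathcal W^n$ finishes the proof. ∎

## 3. Non-convex recovery

We first describe the configuration on which our decoder can stall. We then exclude it in two ways, and finally give the algorithm.

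### 3.1. Motivation

Suppose that a decoder has sorted the block indices into a bounded number of cells. By enumeration, it can guess the average of $x$ on each cell. The remaining error $h$ sums to zero on every cell, and it is constant on the part of the cell outside the support. Unless $\Phi h\approx0$, the gradient of the residual is correlated with $h$ and can be used to refine the cells.

If $\Phi h\approx0$, the decoder examines the quadratic functions
$$u\mapsto\langle u,Wu\rangle-(1-\theta)\lambda(W)\|u\|^2,\qquad u\in\ker\Phi .$$
These may be non-convex, but by Lemma 2 each has only a bounded number of directions of negative curvature. All of these directions can be tried. Optimizing over $W$ leads to the third condition below.

**Definition.** A *$(k,\eta)$-obstruction* consists of a vector $h$ with $\|h\|=1$, a set $S$ of at most $k$ indices, and a partition $\mathcal P$ of $\{1,\dots,n\}$, such that:

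1. $\|\Phi h\|\le\eta$;
2. on every cell $A$ we have $\sum_{i\in A}h_i=0$, and $h_i$ is constant on $A\setminus S$;
3. $\operatorname{av}\operatorname{tr}\Sigma_i^{1/2}\ge\sqrt{\alpha d}-\eta$, where $\Sigma_i=|A|^{-1}\sum_{j\in A}h_jh_j^T$ for the cell $A$ containing $i$.

**Proposition 1.** *Fix $\eta,\gamma\in(0,1)$. The parameters of Algorithm 1 can be chosen so that the following holds whp. If $K\le(\alpha/2-\gamma)n$ and there is no $(K+2\gamma n,\eta)$-obstruction, then for all $x$ and $e$ the iterates satisfy*
$$\|x-x^{(t)}\|\le C\big(\|e\|+\|x-x_{[K]}\|+2^{-t}\|y\|\big). \tag{4}$$
*Each iteration takes $O(N^3)$ operations, counting a symmetric eigendecomposition as $O(N^3)$.*

Under these conditions the algorithm is stable at level $K$ after $O(\log(2+\|y\|/\varepsilon))$ iterations. The proof is in Section 3.4.

### 3.2. Recovery beyond the convex threshold

**Theorem 1.** *For every $d\ge2$ and $\alpha\in(0,1)$ there is $\gamma>0$ such that whp Algorithm 1 satisfies (4) for every $K\le K_1(\Phi)+\gamma n$.*

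The proof does not use the value of $K_1$. It shows that an obstruction near level $K_1$ could be deformed into a kernel vector that violates (F4).

*Proof.* **Step 1: a robust null space inequality.** Let $K^*$ be the largest $k$ with $\mathbb P(K_1\ge k)\ge1/n$. Then $K_1\le K^*$ whp. By (F4) and (3), there is a constant $c_0$ with
$$c_0n\le K^*\le(\alpha/2-c_0)n .$$
Define
$$F(u)=\max_{|S|=K^*}F_S(u),\qquad \varphi(\Phi)=\max_{\|u\|\le1}\big(F(u)-\Lambda\|\Phi u\|\big).$$
The function $F$ is 1-Lipschitz, so $\varphi=0$ whenever $K_1\ge K^*$ and (F1) holds. This event has probability at least $1/(2n)$. Also, $\varphi$ is $\Lambda/\sqrt M$-Lipschitz in $G$. Hence (F3) gives, for every $s>0$ and large $n$,
$$\mathbb P(\varphi\ge s)\le e^{-c(s)n}. \tag{5}$$
Fix $\eta>0$. Removing at most $3\eta^2n$ indices from $S$ changes $F_S(u)$ by at most $4\eta\|u\|$. So whp, for all $u$ and all $S$ with $K^*\le|S|\le K^*+3\eta^2n$,
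$$F_S(u)\le F(u)+4\eta\|u\|\le\Lambda\|\Phi u\|+5\eta\|u\|. \tag{6}$$

**Step 2: nearly extremal vectors have no spikes.** We claim that for every $t>0$ there is $\delta>0$ such that whp
$$\|u\|\le1,\quad F(u)-\Lambda\|\Phi u\|\ge-\delta,\quad |J|\le\delta n\quad\Longrightarrow\quad\|u_J\|\le t. \tag{7}$$
Here $u_J$ is the restriction of $u$ to the blocks in $J$.

Split the indices into $q$ fixed groups of nearly equal size, with $q$ large, and let $\delta\le q^{-2}$. Suppose that $u$ and $J$ violate (7). Some group $J_0$ has $n^{-1}\sum_{J_0}|u_i|\le1/q$. The set $I=J\cup J_0$ then satisfies
$$\frac n{2q}\le|I|\le\frac{3n}q,\qquad \frac1n\sum_{i\in I}|u_i|\le\frac2q,\qquad\|u_I\|>t .$$
For fixed $I$, let $\mathcal E_I$ be the event that such a $u$ exists.

Let $O$ be an independent Haar rotation of the coordinates in the blocks of $I$. Then $\Phi O^T$ has the same law as $\Phi$, and $(Ou)_I$ is uniform on a sphere. With conditional probability at least $1/2$,
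$$\frac1n\sum_{i\in I}|(Ou)_i|\ge\frac t{3\sqrt q}.$$
Take a set $S$ attaining $F(u)$. Add $I$ to it, and restore its size by removing the smallest blocks of $S\setminus I$. At least $c_0n/2$ blocks of $S\setminus I$ remain, so every removed block has norm at most $\sqrt{2/c_0}$. Testing with $Ou$ gives
$$\varphi(\Phi O^T)\ge\frac t{3\sqrt q}-\frac Cq .$$
Fix $q$ so that the right side is a positive number $s$. It does not depend on $\delta$. By (5), $\mathbb P(\mathcal E_I)\le2e^{-c(s)n}$. There are at most $q\,e^{\delta n\log(e/\delta)}$ sets $I$, so (7) follows for small $\delta$.

**Step 3: an obstruction occupies almost $M$ blocks.** Choose $t<\sqrt\alpha/3$ with $(\sqrt{\alpha d}-3t\sqrt d)^2>\alpha d-c_0/2$. Take $\delta$ from (7), and put $b=t^2\sqrt\delta/4$. The constant $\eta$ will be chosen last.

Suppose that $(h,S,\mathcal P)$ is a $(K^*+3\eta^2n,\eta)$-obstruction. Enlarging $S$ if necessary, assume $|S|\ge K^*$. For $i$ in a cell $A$, let $a_i$ be the common value of $h$ on $A\setminus S$, with $a_i=0$ if $A\subset S$. Put $v_i=-a_i/|a_i|$, using a fixed unit vector if $a_i=0$. Condition 2 and (6) give
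$$0\le\frac1n\sum_{i\in S}\big(|h_i|-v_i^Th_i\big)=F_S(h)\le(\Lambda+5)\eta. \tag{8}$$
By (6) again, $F(h)-\Lambda\|\Phi h\|\ge-(\Lambda+4)\eta$. Thus (7) applies to $h$ when $\eta$ is small.

Let $U=\{i:|a_i|\ge b\}$, which is a union of cells. Put $w_i=h_i$ outside $U$. On $U$, let $w_i$ be the component of $h_i$ orthogonal to $v_i$. By condition 2 and (8),
$$\frac1n\sum_{i\notin U}|h_i|\le2b+F_S(h).$$
On $U\setminus S$ we have $w_i=0$, and on $U\cap S$ we have $|w_i|^2\le2|h_i|(|h_i|-v_i^Th_i)$. Hence $\operatorname{av}|w_i|\le2b+C\sqrt\eta$. At most $\delta n$ blocks have $|h_i|>\delta^{-1/2}$, so for small $\eta$, (7) yields
$$\|w\|^2\le t^2+\delta^{-1/2}\operatorname{av}|w_i|\le4t^2 .$$

In any orthonormal basis, $\operatorname{tr}\Sigma^{1/2}\le\sum_j\sqrt{\Sigma_{jj}}$. Use a basis containing $v_i$ on each cell, and apply the Cauchy–Schwarz inequality. Condition 3 becomes
$$\sqrt{\alpha d}-\eta\le\sqrt{|U|/n}+2t\sqrt d .$$
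For small $\eta$ and large $n$, it follows that $|U|\ge M':=\lfloor M-c_0n/2\rfloor$.

**Step 4: deformation.** Since $|S|\le\alpha n/2\le M'\le|U|$, we can choose $U'\subset U\setminus S$ with $|S|+|U'|=M'$. For $i\in S\cup U'$, let $\ell_i\subset\mathbb R^d$ be a line through the origin containing $h_i$. Let $E$ be the space of kernel vectors that vanish outside $S\cup U'$ and whose $i$th block lies in $\ell_i$ for $i\in U'$. Because $d\ge2$,
$$\dim E\ge d|S|+|U'|-M=(d-1)|S|+M'-M\ge c_0n/2-1 .$$
Let $g$ be the projection onto $E$ of a standard Gaussian vector. For $i\in S$, let $g_i^\perp$ be the component of $g_i$ orthogonal to $\ell_i$.

We first show that these components are not negligible. Let $W$ have eigenvalue $1$ on the $M'$ lines $\ell_i$, and eigenvalue $4d/c_0$ on their orthogonal complement. Then $\operatorname{tr}W^{-1}\le M-c_0n/4$. By Lemma 2 and the min–max principle, all but $r$ eigenvalues of its form on $E$ are at least $1+c$. Therefore
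$$(1+c)(\dim E-r)\le\mathbb E\,g^TWg=\dim E+\Big(\frac{4d}{c_0}-1\Big)\sum_{i\in S}\mathbb E|g_i^\perp|^2 .$$
Thus $n^{-1}\sum_{S}\mathbb E|g_i^\perp|^2\ge c_1$, where $c_1$ depends only on $\alpha$ and $d$. Each term is at most $d$. So the indices with $|h_i|\le B:=\sqrt{2d/c_1}$ contribute at least $c_1/2$.

Now let $\tau>0$. For $i\in S$, the triangle inequality gives
$$\tfrac12\big(|h_i+\tau g_i|+|h_i-\tau g_i|\big)\ge\sqrt{|h_i|^2+\tau^2|g_i^\perp|^2}.$$
If $|h_i|\le B$, the right side is at least $|h_i|+\tau^2|g_i^\perp|^2/(2B)-\tau^4|g_i|^4/(8B^3)$. For $i\in U'$, the left side equals $\max(|h_i|,\tau|g_i|)$, which is at most $|h_i|+\tau^4|g_i|^4/b^3$. Since $F_S(h)\ge0$ and $g$ is symmetric,
$$\mathbb E\,F_S(h+\tau g)\ge\frac{c_1\tau^2}{4B}-\frac{C\tau^4}{b^3}.$$
For small $\tau$ this is a positive constant independent of $\eta$. However, $\Phi g=0$, so (6) bounds the left side by $C\eta$. This is a contradiction for small $\eta$.

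Hence whp there is no $(K^*+3\eta^2n,\eta)$-obstruction. Apply Proposition 1 with $\gamma=\eta^2$. ∎

### 3.3. Recovery up to the information-theoretic limit

Let $\mathcal I$ be the set of probability measures on $\mathbb R^d$ with mean zero and covariance at most $I_d$. Let $m(\mu)$ be the mass of the largest atom of $\mu$. A *$\beta$-mixture* is a law $\mathbb E\mu$, where $\mu$ is a random element of $\mathcal I$ with $\mathbb E\,m(\mu)\ge1-\beta$. Define
$$\beta_d=\min\{\beta: N(0,I_d)\text{ is a }\beta\text{-mixture}\},\qquad\rho_d(\beta)=\frac1d\max\mathbb E\,Z^Tg .$$
The maximum runs over all couplings of $g\sim N(0,I_d)$ with a vector $Z$ whose law is a $\beta$-mixture.

Both extrema are attained, because $\mathcal I$ is weakly compact, $m$ is upper semicontinuous on it, and the variables $Z^Tg$ are uniformly integrable. Since $\mathbb E|Z|^2\le d$, the equality $\mathbb EZ^Tg=d$ forces $Z=g$. Hence
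$$\rho_d(\beta)<1\iff\beta<\beta_d. \tag{9}$$

**Theorem 2.** *Let $d\ge1$ and $0<\beta'<\beta\le\alpha/2$. If*
$$\alpha>\frac{1+\rho_d(\beta)}2,$$
*then whp Algorithm 1 satisfies (4) for every $K\le\beta'n$. In particular:*

*(a) every $\beta'<\min(\beta_d,1/2)$ is attained when $\alpha$ is close enough to one;*

*(b) for $d\ge3$, the number $\alpha_d=(1+\rho_d(1/2))/2$ is less than one, and for $\alpha\in(\alpha_d,1)$ every $\beta'<\alpha/2$ is attained.*

*Proof.* For $u\in\mathbb R^N$, regard $u_i$ as a random vector by choosing $i$ uniformly. Let $\mathcal T$ be the set of $u$ with $\|u\|=1$ such that every coupling with $g\sim N(0,I_d)$ has $\mathbb E\,u_i^Tg\le(1-2\eta)\sqrt{\alpha d}$.

The empirical law of $n$ Gaussian blocks tends to $N(0,I_d)$ in expected quadratic Wasserstein distance. Therefore $w(\mathcal T/\sqrt n)\le(1-2\eta+o(1))\sqrt M$. By (F2), whp $\|\Phi u\|>\eta$ on $\mathcal T$.

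Now let $(h,S,\mathcal P)$ be a $(\beta n,\eta)$-obstruction. Then $h\notin\mathcal T$, so the uniform index $i$ can be coupled with $g$ in such a way that $\mathbb E\,h_i^Tg\ge(1-2\eta)\sqrt{\alpha d}$.

Put $Z=\Sigma_i^{-1/2}h_i$, using the pseudo-inverse. Given the cell $A$, the vector $Z$ has mean zero, covariance at most $I_d$, and an atom of mass at least $|A\setminus S|/|A|$. Its law is thus a $\beta$-mixture. Condition 3 says that $\mathbb E\,h_i^TZ\ge\sqrt{\alpha d}-\eta$. Consequently,
$$2\sqrt{\alpha d}-C\eta\le\mathbb E\,h_i^T(Z+g)\le\big(\mathbb E|Z+g|^2\big)^{1/2}\le\sqrt{2d(1+\rho_d(\beta))}.$$
For small $\eta$ this contradicts the hypothesis. Proposition 1, with $\gamma=(\beta-\beta')/2$, gives the first assertion.

Part (a) follows from (9). Part (b) follows from (9), the monotonicity of $\rho_d$, and the inequality $\beta_d>1/2$ proved in Proposition 2 below. ∎

**Remark 1.** The kernel vector used for (3) also shows that, for each fixed $p>0$, the global minimizer of (2) fails at some rate $Kd/M<1/2$. In the range of part (b), Algorithm 1 therefore has a higher uniform threshold than the exact solution of the non-convex model in [1].

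### 3.4. The re-weighted search algorithm

The algorithm uses constants $\kappa,\zeta,r,R,L$ and a finite set $\mathcal W$ of positive definite $d\times d$ matrices. They are fixed in the proof.

> **Search$(y')$.** Build a tree of depth $L$. Each node is a pair $(\mathcal P,V)$ of a partition and a subspace. At the root, $\mathcal P$ has one cell and $V$ consists of the vectors whose blocks are all equal.
>
> 1. At every node, output a $\zeta$-net $\mathcal Z$ of the unit ball of $V$.
> 2. At a node of depth less than $L$, form these unit test vectors:
>    * the normalized nonzero vectors $\Phi^T(y'-\Phi z)$, for $z\in\mathcal Z$;
>    * the $r$ lowest eigenvectors of $\langle u,Wu\rangle$ on $\ker\Phi$, for each weight $W\in\mathcal W^n$ that is constant on cells.
> 3. For each test vector $u$, create a child. Write $u=u'+u''$, where $u''$ keeps the blocks of norm greater than $R$. Round the entries of $u'$ to multiples of $\zeta$, and refine $\mathcal P$ according to the rounded blocks. Enlarge $V$ by $u''$ and by all vectors that are constant on the new cells.

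> **Algorithm 1.** Input: $\Phi,y,K$. Set $x^{(0)}=0$. For $t=0,1,\dots$:
>
> 1. Put $\vartheta=2\|y-\Phi x^{(t)}\|/(\kappa\sqrt\gamma)$, and stop if $\vartheta=0$. Obtain $\tilde x$ from $x^{(t)}$ by deleting the blocks of norm at most $\vartheta$.
> 2. Run Search$\big((y-\Phi\tilde x)/(2\vartheta)\big)$.
> 3. Among $x^{(t)}$ and the vectors $(\tilde x+2\vartheta z)_{[K]}$ for the outputs $z$, let $x^{(t+1)}$ be one with the smallest residual.

The size of the tree is bounded independently of $n$, which gives the stated running time.

*Proof of Proposition 1.* Decreasing $\eta$ only weakens the hypothesis, so assume $\eta<\sqrt{\alpha d}$. Take $\kappa$ from Lemma 1 with $\beta=\alpha-2\gamma$ and $a=0$. Put $\omega=\kappa\sqrt\gamma/(64\Lambda)$.

*Claim.* If $x'$ is $(K+\gamma n)$-block-sparse, $\|x'\|\le1$ and $\|y'-\Phi x'\|\le\zeta$, then some output of Search$(y')$ is within $2\omega$ of $x'$.

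At a node, let $h=x'-\Pi_Vx'$, where $\Pi_V$ is the orthogonal projection. If $\|h\|\le\omega$ and $\zeta\le\omega$, the claim holds. Otherwise put $\bar h=h/\|h\|$. We show that some test vector has $|\langle u,\bar h\rangle|\ge c_2$, where $c_2$ depends only on $\alpha,d,\eta$.

Take $R^2=L/\gamma$. The vectors $u''$ added on the path to the node then occupy at most $\gamma n$ blocks in total. Let $S$ consist of these blocks and the support of $x'$. The triple $(\bar h,S,\mathcal P)$ satisfies condition 2, so it violates condition 1 or condition 3. Let $\eta_1\le\eta$ be a constant, to be fixed in Case 2.

*Case 1: $\|\Phi\bar h\|>\eta_1$.* Take $z\in\mathcal Z$ nearest to $\Pi_Vx'$. For small $\zeta$,
$$\|y'-\Phi z-\Phi h\|\le(1+\Lambda)\zeta\le\|\Phi h\|/2.$$
The corresponding test vector therefore has $\langle u,\bar h\rangle\ge\eta_1/(3\Lambda)$.

*Case 2: $\|\Phi\bar h\|\le\eta_1$.* Now condition 3 fails. With $\theta=\eta/(4\sqrt{\alpha d})$, this means
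$$s:=\operatorname{av}\operatorname{tr}\Sigma_i^{1/2}<(1-4\theta)\sqrt{\alpha d}.$$
Let $W_i$ be $\Sigma_i^{-1/2}$ with its eigenvalues clipped to $[\delta,1/\delta]$, taking the value $1/\delta$ on $\ker\Sigma_i$. Then
$$\langle\bar h,W\bar h\rangle\le s+\delta,\qquad n^{-1}\operatorname{tr}W^{-1}\le s+\delta d .$$
Choose $\delta$ small, and let $\mathcal W$ be a fine net of the admissible blocks. After rounding each $W_i$ to $\mathcal W$, we obtain a weight used by the search with $\langle\bar h,W\bar h\rangle\le(1-3\theta)\lambda(W)$.

Let $h_0$ be the projection of $\bar h$ onto $\ker\Phi$, so that $\|h_0-\bar h\|\le\Lambda\eta_1$. For small $\eta_1$,
$$\langle h_0,Wh_0\rangle\le(1-5\theta/2)\lambda(W),\qquad\|h_0\|^2\ge1-\theta/2 .$$
Take $r$ from Lemma 2. The part of $h_0$ orthogonal to the $r$ lowest eigenvectors has squared norm at most $(1-5\theta/2)/(1-\theta)\le1-3\theta/2$. So one of these eigenvectors has $|\langle u,\bar h\rangle|\ge\sqrt{\theta/r}$.

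In either case, the subspace of the corresponding child contains a vector within $\zeta\sqrt d$ of $u$. For small $\zeta$, passing to this child lowers $\|h\|^2$ by at least $(c_2\omega/4)^2$. Taking $L>(4/(c_2\omega))^2$ proves the claim.

We turn to the outer loop. By absorbing $\Phi(x-x_{[K]})$ into $e$, we may assume that $x$ is $K$-block-sparse. Put $\Delta_t=\|y-\Phi x^{(t)}\|$. Lemma 1 gives
$$\|x-x^{(t)}\|\le(\Delta_t+\|e\|)/\kappa. \tag{10}$$
Suppose that $\|e\|\le c\Delta_t$ for a small constant $c\le1/4$. Then $\|x-x^{(t)}\|\le\vartheta\sqrt\gamma$. Hence $\tilde x$ has at most $\gamma n$ nonzero blocks outside the support of $x$, and $\|x-\tilde x\|\le2\vartheta$.

The claim applies to $x'=(x-\tilde x)/(2\vartheta)$. So one candidate in step 3 is within $8\vartheta\omega$ of $x$, and
$$\Delta_{t+1}\le8\Lambda\vartheta\omega+\|e\|\le\Delta_t/2 .$$
The residual never increases. Thus $\Delta_t\le\max(2^{-t}\|y\|,\|e\|/c)$, and (10) gives (4). ∎

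## 4. The critical block size

### 4.1. Numerical values of the thresholds

**Proposition 2.** *The sequence $\beta_d$ is nondecreasing, and*
$$\beta_1>0.26,\qquad0.42<\beta_2<\tfrac12,\qquad\beta_3>\tfrac12 .$$

*Proof.* Monotonicity follows by deleting a coordinate.

*Lower bounds.* If $\mu\in\mathcal I$ has an atom of mass $m$ at $a$, Cantelli's inequality in the direction of $a$ gives $m|a|^2\le1-m$. For a $\beta$-mixture, let $\mathcal A$ be the event that $Z$ equals a chosen largest atom of $\mu$. Then $\mathbb P(\mathcal A)\ge1-\beta$ and $\mathbb E[|Z|^2;\mathcal A]\le\beta$.

On the other hand, $\mathbb E[|g|^2;\mathcal A]\ge Q$. Here $Q=Q_d(\beta)$ is the contribution to the mean of $\chi_d^2$ from the lowest fraction $1-\beta$ of its distribution. If $Q>\beta$, the Cauchy–Schwarz inequality on $\mathcal A$ and on its complement gives
$$\rho_d(\beta)\le\frac{\sqrt{Q\beta}+\sqrt{(d-Q)(d-\beta)}}d<1. \tag{11}$$
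The values $Q_1(0.26)\approx0.263$, $Q_2(0.42)\approx0.431$ and $Q_3(1/2)\approx0.610$ prove the lower bounds.

*Upper bound for $d=2$.* The squared radius of $g$ has density $e^{-s/2}/2$. Let $s_0<2<s_1$ satisfy $s_0e^{-s_0/2}=s_1e^{-s_1/2}$. These two numbers divide the squared radii into inner, middle and outer ranges. The conditional mean is $2$ on the middle range and $s_1+2$ on the outer range. Put $s_*=2/(1+s_1)$.

For an inner point $a$ with $|a|^2=s$, define
$$w_o=\frac{2-s}{s_1},\qquad w=\begin{cases}w_o,&s\le s_*,\\ \max(s,5/4),&s>s_*,\end{cases}\qquad \xi^2=1+\frac{1-s}w .$$
Then $w\ge\max(s,w_o)$. Place unit mass at $a$, and add further points of total mass $w$. Their squared radii follow the outer law with mass $w_o$ and the middle law with mass $w-w_o$.

Use coordinates whose first axis passes through $a$. Put an added point of squared radius $s'$ at $(\pm\xi,\pm\sqrt{s'-\xi^2})$. The second sign is fair and independent. The first sign is biased so that the total mean is zero, which is possible because $w^2\xi^2-s=(w+1)(w-s)\ge0$.

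The total second moment is $2(1+w)$, and the part along the first axis is $s+w\xi^2=1+w$. After division by $1+w$, the measure therefore lies in $\mathcal I$.

The construction requires $\xi^2\le s'$. For $s\le s_*$ only outer radii occur, and $\xi^2\le1+s_1/2\le s_1$. For $s>s_*$ it suffices that
$$1+\tfrac45(1-s_*)<s_0. \tag{12}$$

Integrate the unnormalized measures over the inner points with Gaussian weight. The result is rotation invariant, and it uses exactly the inner and outer parts of $N(0,I_2)$. It uses less than the middle part provided that
$$\int_{s_*}^{s_0}(w-w_o)\tfrac12e^{-s/2}\,ds<e^{-s_0/2}-e^{-s_1/2}. \tag{13}$$
The unused middle mass is itself a multiple of an element of $\mathcal I$. Thus (12) and (13) imply $\beta_2\le e^{-s_0/2}$.

At $s_0=2\ln2$ and $s_1=4\ln2$, inequality (12) reads $1.376<1.386$, and (13) reads $0.233<0.25$. Both persist when $s_0$ is slightly increased. Hence $\beta_2<1/2$. ∎

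**Table 1.** Uniformly recoverable rates $Kd/M$.

| $d$ | Upper bound $b_d$ for $\ell_2/\ell_1$, any $\alpha$ | Algorithm 1, as $\alpha\to1$ |
|---|---|---|
| 1 | 0.239 | $\beta_1>0.26$ |
| 2 | 0.306 | $\beta_2>0.42$ |
| 3 | 0.340 | $1/2$ |
| 5 | 0.375 | $1/2$ |

The intervals certified by (11) are narrow for short blocks. It gives $\alpha_3<0.9995$, $\alpha_5<0.99$ and $\limsup_{d\to\infty}\alpha_d<0.86$.

### 4.2. A low-degree lower bound

The next theorem is the standard low-degree evidence for computational hardness [17]. It is not an unconditional bound on running time.

**Theorem 3.** *Let $d\in\{1,2\}$, $\alpha\in(0,1)$ and $\alpha\beta_d<\beta<\alpha/2$. Fix a stability constant $C$. There are laws $\mathbb P$ and $\mathbb Q$ for a pair $(\Phi,a)$ with the following properties.*

*(a) Any decoder that is whp stable at level $\beta n$ for Gaussian matrices, with constant $C$, distinguishes $\mathbb P$ from $\mathbb Q$ whp in one call.*

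*(b) If $f(\Phi,a)$ is a polynomial of degree $D=o(n)$ in $\Phi$, with arbitrary dependence on $a$, then $|\mathbb E_{\mathbb P}f|=O\big((\mathbb E_{\mathbb Q}f^2)^{1/2}\big)$.*

*Proof.* Choose $\alpha'\in(\alpha,1)$ with $\alpha'\beta_d<\beta$. Put $n'=\lceil\alpha'n\rceil$, $N'=n'd$ and $K=\lfloor\beta n\rfloor$.

For $i\le n'$, independently draw $\mu_i$ from a representation of $N(0,I_d)$ as a $\beta_d$-mixture. Its covariance equals $I_d$ almost surely, since it is at most $I_d$ and has average $I_d$. Draw $h_i\sim\mu_i$, and let $a_i$ be a largest atom of $\mu_i$, or zero if there is none. Put $h_i=a_i=0$ for $i>n'$, and let $\xi=h/\|h\|_2$.

Under $\mathbb Q$, the matrix is Gaussian and independent of $a$. Under $\mathbb P$, given these variables, its rows are independent centred Gaussian vectors with covariance $(I-(1-\sigma^2)\xi\xi^T)/M$. Here $\sigma>0$ is a small constant.

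For two directions with $q=\xi^T\xi'$, the likelihood ratios have inner product
$$\big(1-(1-\sigma^2)^2q^2\big)^{-M/2}. \tag{14}$$
Their projections onto degree at most $D$ have as inner product the Taylor polynomial of (14) of degree $D$ in $q$ [17].

(a) The direction $\xi$ is uniform on the sphere of $\mathbb R^{N'}$. For independent copies, $q$ has density proportional to $(1-q^2)^{(N'-3)/2}$. Since $M/N'\to\alpha/\alpha'<1$, the expectation of (14) is bounded. By the Cauchy–Schwarz inequality, every property that holds whp for Gaussian matrices also holds whp under $\mathbb P$.

Run the decoder on $y=-\Phi a$ with $\varepsilon=\sigma\sqrt d$, and compute $\|\Phi(\hat x_{[K]}+a)\|$. Under $\mathbb P$, whp $x=h-a$ is $K$-block-sparse and $\|y-\Phi x\|=\|\Phi h\|\le\varepsilon$. The statistic is then at most $(2C\Lambda+1)\varepsilon$.

For $i\le n'$, the block $a_i$ is nonzero with probability at least $1-\beta_d>1/2$. So whp $a$ is at distance at least a constant $c$ from all $K$-block-sparse vectors. Under $\mathbb Q$, Lemma 1 shows that the statistic is whp at least $\kappa c$. For small $\sigma$, this separates the two laws.

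(b) We may allow $f$ to depend on all the $\mu_i$. By the Cauchy–Schwarz inequality, it suffices to bound
$$\mathbb E\sum_{k\le D/2}\binom{M/2+k-1}{k}q^{2k}, \tag{15}$$
where $h$ and $h'$ are now independent given the same $\mu_i$.

The variables $h_i^Th_i'$, for $i\le n'$, are independent and identically distributed, with mean zero and variance $d$. They are subexponential, because both factors are marginally Gaussian. Fix $\lambda\in(\alpha/\alpha',1)$. Chernoff's bound and concentration of the two norms give $t_0>0$ such that
$$\Pr(|q|\ge t)\le4e^{-\lambda N't^2/2}\qquad(0\le t\le t_0).$$
On $|q|\le t_0$, the sum in (15) is at most $\exp\big(Mq^2/(2-2t_0^2)\big)$. This has bounded expectation on that event when $t_0$ is small. The event $|q|>t_0$ has probability at most $e^{-cn}$, and on it the sum is at most $\binom{M/2+D}{D}=e^{o(n)}$. Hence (15) is bounded. ∎

## 5. Conclusion

For Gaussian matrices, mixed $\ell_2/\ell_1$ optimization does not have the best polynomial-time uniform threshold at any fixed block size $d\ge2$ and any sampling ratio in $(0,1)$. At sampling ratios near one, blocks of size three already allow stable recovery at every rate below the information-theoretic limit. The low-degree bound indicates that size two does not. Two questions remain: whether Theorem 1 holds for $d=1$ at every ratio, and what the best efficient threshold is at intermediate ratios.
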